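\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf An Elementary Convergence Proof for Reinforcement
  Learning with the Robust Safe Gradient Flow}
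\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper revisits the theorem of Mestres, Marzabal, and Cort\'es
  that the constrained reinforcement learning algorithm RSGF-RL
  converges almost surely to the set of KKT points. We give a short
  proof that works directly on the iterates. A scalar recursion shows
  that every cluster point is feasible, and at feasible points the
  projection inequality makes the objective itself decrease. No
  differential equation, penalty function, multiplier bound,
  constant-rank condition, or stochastic approximation theorem is
  needed. The statement requires one substantive correction: as
  printed, for twice differentiable value functions and arbitrarily
  selected episodes, it is false, as we show by a counterexample. We
  prove it whenever the KKT values contain no interval, which is
  automatic for smooth value functions, and also, with no extra
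  smoothness, whenever the estimation errors are summable against the
  stepsizes. Without either condition, at least one cluster point is
  a KKT point.
\end{abstract}

\section{Introduction}

A learning agent that acts on a physical system should respect its
safety constraints while it trains, and should also end up at a good
policy. The algorithm RSGF-RL of~\cite{MMC} addresses both goals. At
each iteration it estimates the value functions and their gradients
from episodes, and steps along the solution of a convex quadratically
constrained program. The main result of~\cite{MMC}, Theorem~VI.7,
asserts almost sure convergence to the set of Karush-Kuhn-Tucker
(KKT) points. In this paper we give an elementary proof and identify
a hypothesis that the original statement omits.

\subsubsection*{Literature Review}

RSGF-RL derives from the safe gradient flow~\cite{AC} and the moving
balls method~\cite{AST}, and its on-policy version appeared
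in~\cite{L4DC}. The convergence proof in~\cite{MMC} has several
layers. A sensitivity theorem under the constant-rank condition makes
the underlying flow well posed. A bound on its Lagrange multipliers
yields an exact penalty function, a nonsmooth invariance principle
gives convergence of the flow, and a theorem of Kushner and
Clark~\cite{KC} transfers this to the iterates. The last step calls
for asymptotic stability of the KKT set, whereas the invariance
principle provides only attractivity. The later work~\cite{M26}
argues in discrete time and allows biased estimates. It also uses an
exact penalty, treats one constraint, and obtains a subsequence that
approaches an approximate KKT point.

Our argument draws on several known ideas. Proving feasibility before
optimality is the strategy of~\cite{LSM}, which studies a related
method for interval constraints under $C^d$ smoothness and concludes
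with a theorem on differential inclusions from~\cite{DDKL}. Following
level crossings of the objective and excursions from a neighborhood
is classical~\cite{Nur,BT,DDKL}, as is the requirement that the
critical values have empty interior~\cite{Ben}. Our continuity
argument is the standard one in parametric
programming~\cite{Hogan}. The effect of Whitney's
function~\cite{Whitney} on chain recurrence in gradient flows is
known~\cite{Hurley,Ben}, and our counterexample realizes it within
RSGF-RL.

\subsubsection*{Statement of Contributions}

\begin{enumerate}
\item We prove almost sure convergence
  (Theorem~\ref{th:convergence}) from one short lemma about a convex
  projection. The simplification is that the update direction has to
  be understood only at feasible points, where the zero vector is
  admissible.
\item We deduce the conclusion of~\cite[Theorem~VI.7]{MMC} for smooth
  value functions and, under the regularity assumed there, for
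  summable errors (Corollary~\ref{cor:convergence}).
\item We show that the printed hypotheses alone do not imply that
  conclusion (Proposition~\ref{prop:counter}), so no proof can
  dispense with an additional condition.
\end{enumerate}
We also include a condensed proof of the safety
guarantee~\cite[Theorem~VI.4]{MMC}. No result of~\cite{MMC} is used
in our proofs, and we do not revisit its iteration bound.

\section{Preliminaries}

Here we fix notation and state the published results we use.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, and $\norm{\cdot}$ for
the Euclidean norm. A cluster point of a sequence is the limit of a
subsequence.

\subsubsection*{Convex Analysis}
The projection $p$ of a vector $z$ onto a nonempty closed convex
set~$S$ is unique and satisfies
\begin{equation}\label{eq:projection}
  (p-z)^\top(\xi-p)\ge0\qquad\forall\,\xi\in S .
\end{equation}
If a differentiable convex program has a point at which all
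constraints hold strictly (Slater's condition), then its minimizers
satisfy the KKT conditions~\cite[\S28]{Roc}. A nonnegative
combination of vectors is also a nonnegative combination of a
linearly independent subfamily (Carath\'eodory's theorem).

\subsubsection*{Critical Values}
The critical values of a real $C^k$ function, $k\ge1$, on a $C^k$
submanifold of $\real^d$ of dimension at most $k$ have measure zero
(the Morse-Sard theorem~\cite{Sard}). On the other hand, there are
$f\in C^2(\real^3)$ and an arc $W\subset\real^3$ such that
$\nabla f=0$ on $W$ and $f$ is not constant on~$W$~\cite{Whitney}.

\subsubsection*{Concentration}
Independent random variables with $|Z_n|\le c_n$ satisfy Hoeffding's
inequality~\cite{Hoe},
\[
  \mathbb{P}\Big(\Big|\sum_n(Z_n-\mathbb{E}Z_n)\Big|>t\Big)
  \le2\exp\Big(-\frac{t^2}{2\sum_nc_n^2}\Big).
\]

\section{Problem Statement}\label{sec:problem}

In this section we recall the algorithm and the claim made about it.
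Consider a Markov decision process with horizon $T$, discount factor
$\gamma$, reward $R_0$, costs $R_1,\dots,R_q$, and policies
$\pi_\theta$, $\theta\in\real^d$. Let $\sigma_0=-1$, $\sigma_j=1$ for
$j\in[q]$, and $R_{j,t}=R_j(s_t,a_t,s_{t+1})$. Given a baseline $b$,
associate with an episode
\begin{align*}
  X_j&=\sigma_j\sum_{t=0}^T\gamma^tR_{j,t},\\
  Y_j&=\sigma_j\sum_{t=0}^T\gamma^t\nabla\log\pi_\theta(a_t|s_t)
  \Big(\sum_{\tau=t}^T\gamma^{\tau-t}R_{j,\tau}-b(s_t)\Big).
\end{align*}
The value functions are $V_j(\theta)=\mathbb{E}_{\pi_\theta}[X_j]$.
As in~\cite[Section~V]{MMC}, we add
$V_{q+1}(\theta)=\norm{\theta}^2-C$, with $C>0$, and consider
\begin{equation}\label{eq:problem}
  \min_\theta V_0(\theta)\quad\text{s.t.}\quad
  V_j(\theta)\le0,\ j\in[q+1].
\end{equation}
Let $\Theta=\{V_{q+1}\le0\}$, let $\Cc\subset\Theta$ be the feasible
set, and let $\Kc$ be the set of KKT points of~\eqref{eq:problem}.
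Thus $\theta\in\Kc$ if $\theta\in\Cc$ and
$\nabla V_0(\theta)+\sum_ju_j\nabla V_j(\theta)=0$ for some
$u_j\ge0$ with $u_jV_j(\theta)=0$.

Given $\alpha>0$ and $\beta:\real^d\to\real_{>0}$, define
\[
  g_j(\theta,\xi)=\alpha V_j(\theta)+\nabla V_j(\theta)^\top\xi
  +\tfrac{\beta(\theta)}2\norm{\xi}^2 .
\]
The vector field $\Rc(\theta)$ of the Robust Safe Gradient Flow is
the projection of $-\nabla V_0(\theta)$ onto the closed convex set
\[
  S(\theta)=\{\xi: g_j(\theta,\xi)\le0,\ j\in[q+1]\},
\]
and is defined whenever this set is nonempty.

At iteration $i$, RSGF-RL generates a batch $\Ic_i$ of $N_i$ episodes
with $\pi_{\theta_i}$ and selects an arbitrary set $\Jc_i$ among all
the episodes available. An episode generated by a policy $\zeta$ has
weight $\omega=\prod_{t=0}^T\pi_{\theta_i}(a_t|s_t)/\zeta(a_t|s_t)$.
The estimates $\widehat V_j$ and $\widehat{\nabla V}_j$,
$0\le j\le q$, are the averages over $\Jc_i$ of $\omega X_j$ and
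$\omega Y_j$ at $\theta=\theta_i$. Substituting them in the
definition of $\Rc(\theta_i)$, with the last constraint kept exact,
gives the \emph{estimated program}. With $\xi_i$ its solution and
$h_i>0$ a stepsize, the update is
\begin{equation}\label{eq:update}
  \theta_{i+1}=\theta_i+h_i\xi_i .
\end{equation}

\begin{assumption}\longthmtitle{Regularity and constraint
    qualification}\label{as:regularity}
  The functions $V_j$ are $C^1$ and $\beta$ is continuous. The
  Mangasarian-Fromovitz constraint qualification (MFCQ) holds on
  $\Cc$: for each $\theta\in\Cc$, some $w$ satisfies
  $\nabla V_j(\theta)^\top w<0$ for all $j\in[q+1]$ with
  $V_j(\theta)=0$.
\end{assumption}

\begin{assumption}\longthmtitle{Bounded data}\label{as:bounded}
  All policies take values in $[\nu,1]$ for some $\nu>0$. Moreover,
  $|R_j|\le B_j$, $|b|\le\hat B$, and the gradient of
  $\log\pi_\theta(a|s)$ is uniformly Lipschitz in $\theta$, with
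  entries bounded by $\tilde B$ in absolute value.
\end{assumption}

The hypotheses of~\cite[Theorem~VI.7]{MMC} are the following:
Assumptions~\ref{as:regularity} and~\ref{as:bounded}, with $V_j$ and
$\beta$ of class $C^2$; Slater's condition for $S(\theta)$ on
$\Theta\setminus\Cc$; for $\theta\in\Theta$, locally constant rank of
each subfamily of the gradients $\nabla_\xi g_j$ active at
$(\theta,\Rc(\theta))$; an initial point in $\Theta$; and
conditions~\ref{it:error} and~\ref{it:steps} of
Theorem~\ref{th:convergence} below. The conclusion is that
$\dist(\theta_i,\Kc)\to0$ almost surely. (The phrase ``KKT points in
$\Theta$'' used there must refer to~$\Kc$. Without the last
constraint there may be no KKT point at all, as when $d=q=1$, $V_0'$
never vanishes, and $V_1$ is a negative constant.)

\section{The Robust Safe Gradient Flow at Feasible Points}

The next result contains all that the convergence proof needs to know
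about~$\Rc$.

\begin{lemma}\longthmtitle{Descent and continuity}\label{lem:field}
  Suppose Assumption~\ref{as:regularity} holds and let
  $\theta\in\Cc$. Then,
  \begin{enumerate}
  \item\label{it:slater} some $w$ satisfies $g_j(\theta,w)<0$ for all
    $j\in[q+1]$;
  \item\label{it:descent} $\nabla V_0(\theta)^\top\Rc(\theta)<0$
    unless $\theta\in\Kc$;
  \item\label{it:continuity} $\Rc$ is defined near $\theta$ and
    continuous at $\theta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  \ref{it:slater}: Take a small positive multiple of the vector given
  by MFCQ.

  \ref{it:descent}: Since $0\in S(\theta)$,
  inequality~\eqref{eq:projection} gives
  $\nabla V_0(\theta)^\top\Rc(\theta)\le-\norm{\Rc(\theta)}^2$. If
  $\Rc(\theta)=0$, then by~\ref{it:slater} the KKT conditions of the
  projection problem hold at $\xi=0$. They read
  $\nabla V_0(\theta)+\sum_ju_j\nabla V_j(\theta)=0$, $u_j\ge0$, and
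  $u_j\alpha V_j(\theta)=0$, so $\theta\in\Kc$.

  \ref{it:continuity}: For $\lambda\in(0,1]$, the vector
  $w_\lambda=(1-\lambda)\Rc(\theta)+\lambda w$ satisfies every
  constraint strictly, by convexity. If $\theta_k\to\theta$, then for
  large $k$ we have $w_\lambda\in S(\theta_k)$, and hence
  \[
    \norm{\Rc(\theta_k)+\nabla V_0(\theta_k)}
    \le\norm{w_\lambda+\nabla V_0(\theta_k)} .
  \]
  So $\Rc(\theta_k)$ is bounded, and each of its cluster points $p$
  lies in $S(\theta)$ and satisfies
  $\norm{p+\nabla V_0(\theta)}\le\norm{w_\lambda+\nabla V_0(\theta)}$.
  Letting $\lambda\to0$, uniqueness of the projection gives
  $p=\Rc(\theta)$.
\end{proof}

\section{Anytime Safety and Convergence Guarantees}

We begin with a bound on one step of~\eqref{eq:update}. If
$\nabla V_j$ is $L_j$-Lipschitz on the segment from $\theta_i$ to
$\theta_{i+1}$, Taylor's formula and the $j$-th constraint of the
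estimated program give
\begin{align}\label{eq:step}
  V_j(\theta_{i+1})\le{}&V_j(\theta_i)-\alpha h_i\widehat V_j
  -\tfrac{h_i}2\big(\beta(\theta_i)-L_jh_i\big)\norm{\xi_i}^2\notag\\
  &+h_i\norm{\xi_i}\,\norm{\widehat{\nabla V}_j-\nabla V_j(\theta_i)} .
\end{align}
For $j=q+1$ there is no estimation error and $L_{q+1}=2$. Hence,
whenever $h_i\le\beta(\theta_i)/2$,
\begin{equation}\label{eq:ball}
  V_{q+1}(\theta_{i+1})\le(1-\alpha h_i)V_{q+1}(\theta_i).
\end{equation}
In particular, $\Theta$ is invariant if also $\alpha h_i\le1$.

\subsection{Safety Guarantees}

This subsection is independent of the convergence proof. As
in~\cite[Section~VI-A]{MMC}, we regard $\theta_i$ as fixed and the
episodes of $\Jc_i$ as independent, each distributed according to its
policy. Let $\bar N_i$ of them come from $\pi_{\theta_i}$ and
$\tilde N_i$ from other policies. For $\delta\in(0,1)$, set
\begin{gather*}
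  \phi_j=B_j\sum_{t=0}^T\gamma^t,\quad
  \psi_j=\tilde B\sum_{t=0}^T\gamma^t\sum_{\tau=t}^T
  (\gamma^{\tau-t}B_j+\hat B),\\
  \kappa=(\bar N_i+\tilde N_i\nu^{-2(T+1)})/|\Jc_i|^2,\\
  r_j^2=2\kappa\max\big\{\phi_j^2\log\tfrac2\delta,\
  d\psi_j^2\log\tfrac{2d}\delta\big\},\quad r_j>0,\\
  \hat M_j=\frac{-(1-\alpha h_i)\widehat V_j
    +\frac{h_i}2(\beta(\theta_i)-L_jh_i)\norm{\xi_i}^2}
  {1+h_i\norm{\xi_i}} .
\end{gather*}

\begin{theorem}\longthmtitle{Safety guarantees}\label{th:safety}
  Suppose Assumption~\ref{as:bounded} holds, $j\in[q]$, and
  $\nabla V_j$ is $L_j$-Lipschitz. Outside an event of probability at
  most $2\delta$, if the estimated program is feasible and
  $\hat M_j\ge r_j$, then $V_j(\theta_{i+1})\le0$.
\end{theorem}
\begin{proof}
  The weight $\omega$ is the density of the episode law under
  $\pi_{\theta_i}$ with respect to the law under $\zeta$. Thus
  $\omega X_j$ has mean $V_j(\theta_i)$, and $\omega Y_j$ has mean
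  $\nabla V_j(\theta_i)$ by the policy gradient identity
  $\mathbb{E}_{\pi_\theta}[Y_j]=\nabla V_j(\theta)$~\cite[Ch.~13]{SB}.
  Also $|X_j|\le\phi_j$, the entries of $Y_j$ are bounded by
  $\psi_j$, and $\omega\le\nu^{-(T+1)}$, with $\omega=1$ on-policy.
  By Hoeffding's inequality, the value error exceeds $r_j$ with
  probability at most $\delta$, and each entry of the gradient error
  exceeds $r_j/\sqrt d$ with probability at most $\delta/d$. Outside
  these events,~\eqref{eq:step} gives
  $V_j(\theta_{i+1})\le(r_j-\hat M_j)(1+h_i\norm{\xi_i})$.
\end{proof}

The sample-size conditions of~\cite[Theorem~VI.4]{MMC} say
$\hat M_j^2\ge r_j^2$, and $\hat M_j\ge0$ in both of its cases, so
both are covered. A union bound gives $2q\delta$ for all constraints
together. The computation is that of~\cite{MMC}, except that, as
in~\cite{M26}, we apply Hoeffding's inequality at a deterministic
radius, since $\hat M_j$ depends on the sample.

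\subsection{Convergence Guarantees}

We now come to the main result. It makes no assumption on how the
episodes are selected.

\begin{theorem}\longthmtitle{Almost sure
    convergence}\label{th:convergence}
  Suppose Assumption~\ref{as:regularity} holds and, with probability
  one,
  \begin{enumerate}
  \item\label{it:error} $\xi_i$ and $\Rc(\theta_i)$ are defined for
    all $i$, and $\norm{\xi_i-\Rc(\theta_i)}\to0$;
  \item\label{it:steps} $h_i\to0$ and $\sum_ih_i=\infty$;
  \item\label{it:small} $h_i\le\beta(\theta_i)/2$ for all large $i$.
  \end{enumerate}
  Then, almost surely, the iterates are bounded, all their cluster
  points lie in $\Cc$, and at least one lies in $\Kc$. Moreover,
  almost surely, $\dist(\theta_i,\Kc)\to0$ whenever $V_0(\theta_i)$
  converges, and $V_0(\theta_i)$ does converge if $V_0(\Kc)$ has
  empty interior.
\end{theorem}
\begin{proof}
  Fix an outcome for which~\ref{it:error}--\ref{it:small} hold.
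  Discarding finitely many iterates, assume that $\alpha h_i\le1$ and
  $h_i\le\beta(\theta_i)/2$ for all $i$. By~\eqref{eq:ball}, the
  iterates stay in a closed ball $B$. The last constraint gives
  $\frac12(\min_B\beta)\norm{\xi_i}^2\le\alpha
  C+2\norm{\theta_i}\norm{\xi_i}$, so $\norm{\xi_i}\le M$ for some
  $M$. The gradients are uniformly continuous on $B$, and
  so~\ref{it:error} yields, for $0\le j\le q+1$,
  \begin{equation}\label{eq:increment}
    V_j(\theta_{i+1})-V_j(\theta_i)
    =h_i\big(\nabla V_j(\theta_i)^\top\Rc(\theta_i)+o(1)\big).
  \end{equation}

  \emph{Step 1: cluster points are feasible.} Let $j\in[q+1]$ and
  $\epsilon>0$. Since
  $\nabla V_j(\theta_i)^\top\Rc(\theta_i)\le-\alpha V_j(\theta_i)$,
  equation~\eqref{eq:increment} gives, for large $i$,
  \[
    V_j(\theta_{i+1})-\epsilon\le(1-\alpha h_i)(V_j(\theta_i)-\epsilon).
  \]
  As $\sum_ih_i=\infty$, we get $\limsup_iV_j(\theta_i)\le\epsilon$.
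  Hence every cluster point $\theta^*$ lies in $\Cc$. If
  $\theta^*\notin\Kc$, then Lemma~\ref{lem:field}
  and~\eqref{eq:increment} provide $c,r>0$ such that, for large $i$,
  \begin{equation}\label{eq:decrease}
    \norm{\theta_i-\theta^*}\le r\ \Longrightarrow\
    V_0(\theta_{i+1})\le V_0(\theta_i)-ch_i .
  \end{equation}

  \emph{Step 2: suppose $V_0(\theta_i)$ does not converge.} Let
  $\ell$ lie strictly between its lower and upper limits. Then
  $V_0(\theta_i)\le\ell<V_0(\theta_{i+1})$ for infinitely many $i$.
  Let $\theta^*$ be a cluster point of these $\theta_i$. The steps
  tend to zero, so $V_0(\theta^*)=\ell$. They increase $V_0$, so
  $\theta^*\in\Kc$ by~\eqref{eq:decrease}. Thus some cluster point
  lies in $\Kc$, and $V_0(\Kc)$ contains an open interval.

  \emph{Step 3: suppose $V_0(\theta_i)$ converges.} Assume that a
  cluster point $\theta^*$ is not in $\Kc$, and take a large $i$ with
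  $\norm{\theta_i-\theta^*}\le r/2$. By~\eqref{eq:decrease} and
  $\sum_ih_i=\infty$, there is a first $k>i$ with
  $\norm{\theta_k-\theta^*}>r$. Then
  \[
    \frac r2\le\norm{\theta_k-\theta_i}\le M\sum_{l=i}^{k-1}h_l
    \le\frac Mc\big(V_0(\theta_i)-V_0(\theta_k)\big).
  \]
  The right-hand side tends to zero as $i\to\infty$, a
  contradiction. So all cluster points lie in $\Kc$, and boundedness
  gives $\dist(\theta_i,\Kc)\to0$.
\end{proof}

\begin{remark}\longthmtitle{The stepsize condition}{\rm
    Condition~\ref{it:small} loses no generality. Given $h_i\to0$, it
    holds along every bounded sequence, so it is necessary for
    $\dist(\theta_i,\Kc)\to0$. It is automatic if $\inf\beta>0$, in
    particular for constant $\beta$. The proof in~\cite{MMC} relies
    on a stepsize bound for the same purpose, since it obtains
    boundedness from its Theorem~VI.4(iv). \demo}
\end{remark}

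Next we give two simple conditions under which $V_0(\theta_i)$
converges. Let $e_i$ be the largest of the errors
$|\widehat V_j-V_j(\theta_i)|$ and
$\norm{\widehat{\nabla V}_j-\nabla V_j(\theta_i)}$ at iteration $i$.

\begin{corollary}\longthmtitle{Convergence to the KKT
    set}\label{cor:convergence}
  Under the hypotheses of Theorem~\ref{th:convergence},
  $\dist(\theta_i,\Kc)\to0$ almost surely in either of the following
  cases:
  \begin{enumerate}
  \item\label{it:smooth} $V_0,\dots,V_q$ are of class $C^d$;
  \item\label{it:summable} their gradients are locally Lipschitz and
    $\sum_ih_ie_i<\infty$ almost surely.
  \end{enumerate}
\end{corollary}
\begin{proof}
  \ref{it:smooth}: For $J\subset[q+1]$, let $\mathcal M_J$ be the set
  where the functions $V_j$, $j\in J$, vanish and have linearly
  independent gradients. It is a $C^d$ submanifold of $\real^d$. By
  Carath\'eodory's theorem, each point of $\Kc$ has multipliers
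  supported on some $J$ for which it belongs to $\mathcal M_J$, and
  so it is a critical point of $V_0|_{\mathcal M_J}$. There are
  finitely many $J$, so $V_0(\Kc)$ has measure zero by the Morse-Sard
  theorem, and Theorem~\ref{th:convergence} applies.

  \ref{it:summable}: See the Appendix.
\end{proof}

\begin{remark}\longthmtitle{Scope of the two cases}{\rm
    Case~\ref{it:smooth} covers smooth policies on finite state and
    action spaces, since $V_j$ is then a polynomial in the numbers
    $\pi_\theta(a|s)$. It also covers the $C^2$ setting
    of~\cite{MMC} when $d\le2$. Case~\ref{it:summable} applies to
    that setting in every dimension. If Assumption~\ref{as:bounded}
    holds and the episodes are independent given $\theta_i$, the
    estimates are averages of bounded unbiased terms, so
    $\mathbb{E}e_i=O(|\Jc_i|^{-1/2})$. For deterministic stepsizes
    and sample sizes, $\sum_ih_i|\Jc_i|^{-1/2}<\infty$ is then
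    sufficient. With the choice $h_i=1/i$ proposed in~\cite{MMC}, it
    is enough that $|\Jc_i|\ge\log^3i$. \demo}
\end{remark}

\section{A Counterexample}

Here we show that the condition on $V_0(\Kc)$ cannot simply be
deleted. The iterates will repeatedly climb an arc of critical
points, using vanishing errors, and then descend through noncritical
points. This section is not needed for the results above.

\begin{proposition}\longthmtitle{Twice differentiable value functions
    do not suffice}\label{prop:counter}
  There is an instance of RSGF-RL with $d=4$, $q=1$, and
  $\beta\equiv1$ that satisfies all the hypotheses
  of~\cite[Theorem~VI.7]{MMC} and for which
  $\dist(\theta_i,\Kc)\not\to0$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
  \emph{The objective.} Take Whitney's function $f$ and arc $W$.
  After adding a constant, multiplying by a cutoff equal to one near
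  $W$, and rescaling, $f$ has compact support, $|f|\le1/2$, and
  $f(x_0)=0<f(x_1)$ for some $x_0,x_1\in W$. Let
  $F(x,y)=f(x)\cos^2y$. Then $\nabla F=0$ on the connected set
  \[
    Z=\big(W\times\{0,\tfrac\pi2\}\big)\cup
    \big(\{x_0\}\times[0,\tfrac\pi2]\big),
  \]
  while $-\nabla F(x_1,y)=(0,f(x_1)\sin2y)$.

  \emph{A reference sequence.} For small $h$, define a round as
  follows. Move within $Z$ from $(x_1,\pi/2)$ to $(x_1,0)$ in
  finitely many hops of length at most $h^2$, and hop to $(x_1,h^2)$.
  Then take gradient steps $y\mapsto y+hf(x_1)\sin2y$, which increase
  to $\pi/2$, until $y\ge\pi/2-h^2$. Finally, hop to $(x_1,\pi/2)$.
  Concatenate the rounds with $h=1/n$, $n\ge n_0$, where $n_0$ will
  be taken large. This gives points $z_i$ and stepsizes $h_i\to0$
  with $\sum_ih_i=\infty$ and
  \begin{equation}\label{eq:reference}
    \norm{(z_i-z_{i+1})/h_i-\nabla F(z_i)}\le2h_i .
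  \end{equation}
  The point $z^*=(x_1,\pi/4)$ is a cluster point of $\{z_i\}$, and
  $\nabla F(z^*)\ne0$. Let $Q$ be the closed $1$-neighborhood of
  $Z\cup(\{x_1\}\times[0,\pi/2])$.

  \emph{The decision process.} Let $T=1$, $b=0$, and $R_1\equiv-1$.
  There are ten actions $(k,\pm)$, $0\le k\le4$. Each leads from the
  initial state to an absorbing state, where $R_0=0$ and the policy
  is uniform. At the initial state, let
  \[
    \pi_\theta(k,\pm)=\tfrac1{10}(1\pm\mu_k(\theta)),
  \]
  where $\mu_0=F$ and $\mu_k=\frac12\tanh\theta^{(k)}$ for $k\in[4]$,
  with $\theta^{(k)}$ the $k$-th coordinate. Let $c=-R_0$ be given
  there by $c(0,\pm)=\pm5$ and $c(k,\pm)=1$ for $k\in[4]$. Then
  Assumption~\ref{as:bounded} holds, $V_0=F+4/5$, and
  $V_1=-(1+\gamma)$.

  If $\Jc_i\subset\Ic_i$ and its first actions have empirical
  distribution $p$, then $\widehat V_1=V_1$ and
  $\widehat{\nabla V}_0=G(\theta_i,p)$, where
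  \[
    G(\theta,p)=\sum_ap_a\,c(a)\nabla\log\pi_\theta(a).
  \]
  We have $G(\theta,\pi_\theta)=\nabla F(\theta)$. For $k\in[4]$ and
  $|t|\le1/20$, moving mass $t$ from $(k,-)$ to $(k,+)$ adds
  $2t\nabla\mu_k/(1-\mu_k^2)$ to $G$, and $\nabla\mu_k$ is a positive
  multiple of the $k$-th basis vector. So there is $\rho>0$ such
  that, for $\theta\in Q$, every vector within $\rho$ of
  $\nabla F(\theta)$ equals $G(\theta,p)$ for some distribution~$p$.

  \emph{The constraints.} All true and estimated gradients of $V_0$
  and $V_1$ have norm at most some constant $M$. Choose
  $C\ge1+\max_Q\norm{\theta}^2$, $\alpha>2M^2+2M\sqrt C$,
  $n_0\ge\max\{\alpha,2\}$, and $\theta_1=z_1$. By~\eqref{eq:ball},
  the iterates stay in $\Theta=\Cc$, where $0$ is feasible for both
  the true and the estimated program. Projection onto a convex set
  containing $0$ does not increase norms, and the first constraint
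  holds strictly for $\norm{\xi}\le M$. So $\xi_i$ and
  $\Rc(\theta_i)$ are both projections onto the set defined by the
  last constraint alone, and
  \begin{equation}\label{eq:nonexpansive}
    \norm{\xi_i-\Rc(\theta_i)}
    \le\norm{\widehat{\nabla V}_0-\nabla F(\theta_i)} .
  \end{equation}
  If $\theta_i\in Q$, the last constraint also holds strictly for
  $\norm{\xi}\le M$, and $\xi_i=-\widehat{\nabla V}_0$. MFCQ holds
  because only $V_2$ can be active. The constant-rank condition holds
  because only $g_2$ can be active, and a convex function that takes
  negative values has nonzero gradient at its zeros.

  \emph{The selection.} Choose $m_i$ so that, for all $\theta$ and
  $p$, some empirical distribution $p'$ of $m_i$ actions satisfies
  $\norm{G(\theta,p')-G(\theta,p)}\le h_{i+1}^2$. Choose $N_i\ge i$
  so that, whatever $\theta_i$ is, each action occurs first in at
  least $m_i$ episodes of $\Ic_i$, except with probability at most
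  $2^{-i-1}$. Call the exception a failure.

  Until a failure occurs, we maintain
  $\norm{\theta_i-z_i}\le h_i^2$. Given this
  bound,~\eqref{eq:reference} and the Lipschitz continuity of
  $\nabla F$ show that $y_i=(\theta_i-z_{i+1})/h_i$ is within
  $O(h_i)$ of $\nabla F(\theta_i)$, and so within $\rho$ if $n_0$ is
  large. We can therefore select $\Jc_i\subset\Ic_i$ with
  $\norm{\widehat{\nabla V}_0-y_i}\le h_{i+1}^2$. This gives
  $\norm{\theta_{i+1}-z_{i+1}}\le h_{i+1}^2$, and the gradient error
  is $O(h_i)$. From the first failure on, take $\Jc_i=\Ic_i$. The
  gradient error then tends to zero almost surely, by Hoeffding's
  inequality and the Borel-Cantelli lemma.

  By~\eqref{eq:nonexpansive}, $\norm{\xi_i-\Rc(\theta_i)}\to0$ almost
  surely, so all the hypotheses hold. With probability at least $1/2$
  there is no failure, and $z^*$ is a cluster point of the iterates.
  It lies in the interior of $\Theta$ and $\nabla V_0(z^*)\ne0$, so
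  $\dist(z^*,\Kc)>0$.
\end{proof}

\begin{remark}\longthmtitle{Role of the selection}{\rm The example
    chooses $\Jc_i$ after inspecting the episodes. The algorithm and
    the convergence theorem of~\cite{MMC} allow this, and the proof
    there does not use independence. We do not know whether an
    additional condition is needed when the value functions are only
    $C^2$, each $\Jc_i$ is a fresh independent batch, and
    $\sum_ih_ie_i=\infty$. \demo}
\end{remark}

\section{Conclusions}

We have proved the almost sure convergence of RSGF-RL from the
projection inequality and three short arguments about sequences.
Asymptotic feasibility and the existence of a KKT cluster point need
only continuous differentiability and MFCQ as regularity conditions.
Convergence of the whole sequence to the KKT set needs more, and
either smooth value functions or summable errors are enough. The case
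of independent batches with neither property is left open.

\appendix[Summable Errors]

\begin{proof}[Proof of
  Corollary~\ref{cor:convergence}\ref{it:summable}]
  By Theorem~\ref{th:convergence}, it suffices to show that
  $V_0(\theta_i)$ converges. Take $B$ and $M$ from its proof, let $L$
  be a Lipschitz constant of all the gradients on $B$, and let
  $v_i=\max\{0,V_1(\theta_i),\dots,V_{q+1}(\theta_i)\}$. For large
  $i$ we have $Lh_i\le\beta(\theta_i)$, so~\eqref{eq:step} gives
  \[
    v_{i+1}\le(1-\alpha h_i)v_i+(\alpha+M)h_ie_i .
  \]
  Summing shows that $\sum_ih_iv_i<\infty$. We claim that, for some
  constant $c$ and all $i$,
  \begin{equation}\label{eq:claim}
    \nabla V_0(\theta_i)^\top\xi_i+\norm{\xi_i}^2\le c(v_i+e_i).
  \end{equation}
  The left-hand side is bounded, so we may assume that $v_i+e_i$ is
  below any fixed positive threshold. By
  Lemma~\ref{lem:field}\ref{it:slater} and compactness of $\Cc$ and
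  $B$, there are $\sigma>0$ and a finite set of vectors such that,
  for a small enough threshold, one of them, $w$, makes every
  estimated constraint function at most $-\sigma$. We may also assume
  that $\lambda=\alpha(v_i+e_i)/\sigma\le1$. At $0$ these functions
  are at most $\alpha(v_i+e_i)$, so by convexity $\lambda w$ is
  feasible for the estimated program. Then~\eqref{eq:projection}
  gives
  \[
    \widehat{\nabla V}_0^\top\xi_i+\norm{\xi_i}^2
    \le\lambda w^\top(\xi_i+\widehat{\nabla V}_0),
  \]
  which implies~\eqref{eq:claim}. Once $Lh_i\le2$, Taylor's formula
  and~\eqref{eq:claim} yield
  $V_0(\theta_{i+1})\le V_0(\theta_i)+ch_i(v_i+e_i)$. A bounded
  sequence with summable upward increments converges.
\end{proof}

\end{document}
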